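\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,times}
\def\T{{\mathrm{\scriptstyle T}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\title{Shrinking precision matrix characteristics of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the precision matrix estimator of Molstad and Rothman, which places an $L_1$ penalty on a characteristic $A\Omega B-C$. Its known error bounds require that $C=0$ and that both $A$ and $B$ have rank equal to the number of variables. We remove both requirements, and allow far more variables than observations. The cost of rank deficiency is a single term $\delta/n$, where $n$ is the sample size and $\delta$ is the gap in Sylvester's rank inequality for the population characteristic. We show that in general no choice of the tuning parameter removes this term. We also allow a low-rank $B$ to be estimated. This gives high-dimensional guarantees for the estimator in discriminant analysis, portfolio allocation and regression.
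\end{abstract}

\section{Introduction}
Many statistical procedures use a $p\times p$ precision matrix $\Omega_*$ only through a product $A\Omega_*B$. Discriminant vectors, Markowitz portfolio weights and regression coefficients all have this form, with $A=I_p$ and a matrix $B$ that has few columns. The usual penalized likelihood estimator \citep{yl,rblz} is designed for a sparse $\Omega_*$. For problems in which $A\Omega_*B-C$ is sparse instead, \citet{mr} proposed
\begin{equation}\label{eq:mr}
\argmin_{\Omega\in\mathbb{S}^p_+}\left\{\tr(S\Omega)-\log\det(\Omega)+\lambda|A\Omega B-C|_1\right\}.
\end{equation}
Here $S$ is the sample covariance matrix of $n$ observations, $\mathbb{S}^p_+$ is the cone of positive definite matrices, $A\in\mathbb{R}^{a\times p}$, $B\in\mathbb{R}^{p\times b}$, and $|\cdot|_1$ is the sum of the absolute entries.

Their main theorem gives the rate $\xi(\log p/n)^{1/2}$ for the Frobenius norm error and the rate $\xi^2(\log p/n)^{1/2}$ for the $L_1$ error of the characteristic, where $\xi$ is a compatibility constant. It assumes that $A$ and $B$ have rank $p$ and that $C=0$; they left a nonzero $C$ as an open problem. The rank condition excludes the three applications above. As we explain in Section~\ref{sec:theory}, their conditions also force $p\log p=o(n)$.

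Particular rank-deficient characteristics have been studied elsewhere. The closest work is that of \citet{yz}. Up to the weighting of the penalty, they treat the case that $A=I_p$ and $B$ selects a block of coordinates, where the likelihood factorizes explicitly. \citet{lssf} and \citet{mll} estimate the sparse interactions between two groups of variables by other methods. The vector $\Omega_*\mu_*$ can be estimated directly, without estimating $\Omega_*$ \citep{cl,mzy,cxw}, and \citet{cz} found its minimax rate in two-class discriminant analysis. We know of no error bound for \eqref{eq:mr} with general rank-deficient $A$ and $B$.

We prove such a bound for every $C$ and for $A$ and $B$ of any rank. The rates of Molstad and Rothman continue to hold once $(\log p/n)^{1/2}$ is replaced by $(\log p/n)^{1/2}+\delta/n$, where
\begin{equation}\label{eq:delta}
\delta=p+\rank(A\Omega_*B)-\rank(A)-\rank(B).
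\end{equation}
This quantity is zero whenever one of $A$ and $B$ has rank $p$, although the number of unpenalized parameters can then be of order $p^2$. We prove a matching lower bound for the new term. Finally, we treat an estimated low-rank $B$, without requiring its estimator to be consistent in the Euclidean norm.

\section{Method}
When $A$ or $B$ is rank deficient, \eqref{eq:mr} may have no solution. Suppose that $v\neq0$ satisfies $Sv=0$ and either $Av=0$ or $B^\T v=0$. Then the objective function tends to $-\infty$ along $\Omega+tvv^\T$. Such a vector exists whenever $p>\rank(S)+\min\{\rank(A),\rank(B)\}$. We therefore study
\begin{equation}\label{eq:est}
\hat\Omega=\argmin_{\Omega\in\mathbb{S}^p_+}\left\{\tr(\bar S\Omega)-\log\det(\Omega)+\lambda|A\Omega B-C|_1\right\},\qquad \bar S=S+\epsilon I_p .
\end{equation}
For $\epsilon>0$ the minimizer exists and is unique. It can be computed by applying the algorithm of \citet{mr} to $\bar S$.

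We call $\epsilon$ \emph{admissible} if $0<\epsilon\le n^{-1/2}$, or if $\epsilon=0$ and the minimizer exists. The latter is the case when $S$ is nonsingular, or when $\lambda>0$ and both $A$ and $B$ have rank $p$. Our upper bounds hold simultaneously for all admissible $\epsilon$. Thus they apply to \eqref{eq:mr} whenever it is defined, and otherwise $\epsilon$ may be arbitrarily small.

Sylvester's rank inequality gives $\delta\geq0$, and clearly $\delta\le p-\max\{\rank(A),\rank(B)\}$. If $A\Omega_*B$ is a principal $k\times k$ submatrix of $\Omega_*$, then $\delta=p-k$. If the variables are split into two groups and $A\Omega_*B$ is the off-diagonal block, then $\delta$ is the rank of that block, whatever the sizes of the groups.

\section{Statistical Properties}\label{sec:theory}
We begin with known nonzero matrices $A$ and $B$. Let $U$ be the row space of $A$, let $V$ be the column space of $B$, and let $\Sigma_*=\Omega_*^{-1}$. Write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^+$ for the Moore--Penrose inverse of $M$. We say that a random matrix $M$ is \emph{$k$-concentrated} if
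$$
(\mathbb{E}|u^\T Mv|^x)^{1/x}\le k(x/n)^{1/2}\quad\text{for all unit vectors $u,v$ and all $1\le x\le n$.}
$$

\begin{assumption}\label{A1}
The eigenvalues of $\Omega_*$ lie in $[k_1^{-1},k_1]$.
\end{assumption}

\begin{assumption}\label{A2}
For some $k_2\in(0,1]$, the nonzero singular values of $A$ and $B$ are at least $k_2$, and $\dist(u,V)\ge k_2\dist(u,U\cap V)$ for all $u\in U$.
\end{assumption}

\begin{assumption}\label{A3}
The matrix $S$ is positive semidefinite and $S-\Sigma_*$ is $k_3$-concentrated.
\end{assumption}

Assumption~\ref{A1} is that of \citet{mr}, and Assumption~\ref{A2} reduces to theirs when both ranks equal $p$. Its second part bounds the nonzero principal angles between $U$ and $V$ away from zero. This is automatic if one space contains the other, or if both are spanned by coordinate vectors.

By Bernstein's inequality \citep[Chapter~2]{v}, Assumption~\ref{A3} holds for the centered or uncentered sample covariance matrix of independent copies of a sub-Gaussian vector. It also holds for the pooled version with a bounded number of classes. Molstad and Rothman assume only that each coordinate is sub-Gaussian. Section~\ref{sec:tails} of the Supplementary Material shows that this is insufficient even when $A$ and $B$ have rank $p$.

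For any set $\G\subseteq\{1,\dots,a\}\times\{1,\dots,b\}$, let $[M]_\G$ be $M$ with the entries outside $\G$ set to zero. With $\mathbb{S}^p$ denoting the symmetric $p\times p$ matrices, define
$$
\xi=\sup_{M\in\mathbb{S}^p,\,M\ne0}\frac{|[AMB]_\G|_1}{\|M\|_F},\qquad \Phi=|[A\Omega_*B-C]_{\G^c}|_1 .
$$
When $\G$ is the support of $A\Omega_*B-C$, we have $\Phi=0$, and $\xi$ is the compatibility constant of \citet{mr}; see also \citet{nrwy}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A3}, there are positive constants $c$, $K_0$ and $K$, depending only on $k_1,k_2,k_3$, with the following property. If $\ell\ge\log\{1+\rank(A)+\rank(B)\}$ and
$$
\lambda\ge K_0\left\{\left(\frac{\ell}{n}\right)^{1/2}+\frac{\delta}{n}\right\},\qquad \lambda+\lambda^2\xi^2+\lambda\Phi\le c,
$$
then with probability at least $1-e^{-\ell}$, for every admissible $\epsilon$,
\begin{align*}
\text{(i)}\quad&\|A^+A(\hat\Omega-\Omega_*)BB^+\|_F\le K\{\lambda\xi+(\lambda\Phi)^{1/2}\},\\
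\text{(ii)}\quad&|A\hat\Omega B-A\Omega_*B|_1\le K(\lambda\xi^2+\Phi).
\end{align*}
\end{theorem}

The matrices $A^+A$ and $BB^+$ are the orthogonal projections onto $U$ and $V$, so (i) concerns the part of $\Omega_*$ that is penalized. When both ranks equal $p$, its left side is $\|\hat\Omega-\Omega_*\|_F$ and $\delta=0$. Taking also $C=0$ and $\Phi=0$ gives the two rates in Theorem~1 of \citet{mr}. In that special case $A\Omega_*B$ has $p$ singular values of size at least $k_2^2/k_1$, so
$$
\xi\ge|A\Omega_*B|_1/\|\Omega_*\|_F\ge (k_2/k_1)^2p^{1/2}.
$$
Their condition $\xi^2\log p=o(n)$ therefore implies $p\log p=o(n)$. Theorem~\ref{thm:main} has no such restriction in general. Since $\xi\le\|A\|\|B\|\,\mathrm{card}(\G)^{1/2}$, it has the following consequence.

\begin{corol}\label{cor:g}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, $p\to\infty$, $\|A\|\|B\|=O(1)$, and $A\Omega_*B-C$ has $g\ge1$ nonzero entries. Let $\lambda=K_0[\{\log(1+2p)/n\}^{1/2}+\delta/n]$. If $g\lambda^2\to0$, then
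\begin{align*}
\|A\hat\Omega B-A\Omega_*B\|_F&=O_P\{(g\log p/n)^{1/2}+g^{1/2}\delta/n\},\\
|A\hat\Omega B-A\Omega_*B|_1&=O_P\{g(\log p/n)^{1/2}+g\delta/n\}.
\end{align*}
\end{corol}

Rank deficiency thus leaves the rates unchanged when $\delta^2=O(n\log p)$. We next show that beyond this range the new term is needed. For an even integer $k\geq2$ and an integer $d\ge0$, let $p=2k+d$, $D=\diag(I_{k/2},2I_{k/2})$, and
\begin{equation}\label{eq:example}
A=D\,(2^{1/2}I_k,\ I_k,\ 0_{k\times d}),\quad B^\T=(2^{1/2}I_k,\ -I_k,\ 0_{k\times d}),\quad C=0,\quad\Omega_*=I_p .
\end{equation}
Then $A\Omega_*B=D$ and $\delta=k+d$. With $\G$ equal to the diagonal, $\Phi=0$ and $\xi=5(k/2)^{1/2}$. Assumptions~\ref{A1} and \ref{A2} hold with absolute constants.

\begin{theorem}\label{thm:lower}
In \eqref{eq:example}, let $\epsilon=0$ and $S=n^{-1}\sum_{i=1}^nX_iX_i^\T$, where the $X_i$ are independent ${\rm N}_p(0,I_p)$ vectors. There is an absolute constant $c>0$ such that, if $\delta/n\to0$ and $\delta^2/n\to\infty$, then with probability tending to one,
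$$
\inf_{\lambda\ge0}\|A^+A(\hat\Omega-\Omega_*)BB^+\|_F\ge c\min(1,\xi\delta/n).
$$
\end{theorem}

This matches Theorem~\ref{thm:main}(i) up to a constant when $\delta^2\ge n\log p$ and $\xi\delta/n\to0$, and it covers data-dependent tuning. With $d=0$ and $k$ of order $n^{2/3}$, the estimator is inconsistent for every $\lambda$, although $\xi^2\log p=o(n)$. Theorem~\ref{thm:lower} concerns the estimator \eqref{eq:mr}; it is not a minimax lower bound.

We now turn to estimated matrices. Let $\tilde\Omega$ denote \eqref{eq:est} computed with $\hat A$ and $\hat B$ in place of $A$ and $B$.

\begin{corol}\label{cor:plug}
Let $\hat A$ and $\hat B$ be any matrices, possibly depending on the data, such that for some $\pi\le1/17$,
\begin{equation}\label{eq:pi}
|\hat AM\hat B-AMB|_1\le\pi|AMB|_1\quad\text{for all }M\in\mathbb{S}^p .
\end{equation}
Then Theorem~\ref{thm:main} holds for $\tilde\Omega$, on the same event, with $\Phi$ replaced throughout by $\Phi+\pi|A\Omega_*B|_1$ and with $|\hat A\tilde\Omega\hat B-A\Omega_*B|_1$ on the left side of (ii).
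\end{corol}

The assumptions in Theorem~2 of \citet{mr} imply \eqref{eq:pi} with $\pi=o_P(1)$, by the proof of their Lemma~4. Corollary~\ref{cor:plug} therefore extends that theorem as well. However, \eqref{eq:pi} fails when $A=I_p$ and $\hat B$ is a noisy estimator of a low-rank $B$, because its column space differs from $V$. A sample mean, for instance, has Euclidean error of order $(p/n)^{1/2}$. For this case we use a different assumption.

\begin{assumption}\label{A4}
We have $\|B\|\le k_4$, the matrix $\hat B-B$ is $k_4$-concentrated, and $\hat Bx=0$ whenever $Bx=0$.
\end{assumption}

We do not require $\hat B$ to be independent of $S$. For sub-Gaussian data, the concentration condition holds for a sample mean and for a sample cross-covariance matrix. It also holds for the pairwise differences of a bounded number of class means, when the class sizes are proportional to $n$. The last condition is vacuous if $B$ has full column rank. For pairwise differences it holds if the population means are affinely independent.

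\begin{theorem}\label{thm:est}
Let $A=\hat A=I_p$. Suppose that $B$ has rank $r$, that $\Omega_*B$ has $s$ nonzero rows, and that $\Omega_*B-C$ has $g$ nonzero entries. Put $\bar g=g+b(rs)^{1/2}$. Under Assumptions~\ref{A1}--\ref{A4}, there are positive constants $c,K_0,K$, depending only on $k_1,\dots,k_4$, with the following property. If $\ell\ge\log(1+p+b)$, $\lambda\ge K_0(\ell/n)^{1/2}$ and $\lambda^2\bar g\le c$, then with probability at least $1-e^{-\ell}$, for every admissible $\epsilon$,
$$
\text{(i)}\ \ \|\tilde\Omega\hat B-\Omega_*B\|_F\le K\lambda\bar g^{1/2},\qquad
\text{(ii)}\ \ |\tilde\Omega\hat B-\Omega_*B|_1\le K\lambda\bar g .
$$
\end{theorem}

When $C=0$, we have $r\le s\le g$. Hence $\bar g$ is of order $g$ if $b$ is bounded, or if a fixed fraction of the entries in the nonzero rows of $\Omega_*B$ are nonzero. The rate in (i) is then $(g\log p/n)^{1/2}$, provided that $\log b=O(\log p)$, with no sparsity assumption on $\Omega_*$ or $B$.

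In two-class discriminant analysis, this is the minimax rate of \citet{cz} when the Mahalanobis distance between the classes is bounded above and away from zero and $\log(p/g)$ is of order $\log p$. So the penalized likelihood estimator, which fits the whole model, estimates the discriminant vector at the same rate as the best direct methods.

\clearpage
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs}
\subsection{Notation}
Let $\langle M,Y\rangle=\tr(M^\T Y)$ and $\sym(M)=(M+M^\T)/2$. Let $\|M\|_*$ be the nuclear norm and $\|M\|_\infty=\max_{i,j}|M_{ij}|$. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $e_i$ for the $i$th coordinate vector. The letter $K$ denotes a constant that depends only on the constants in the assumptions and may change between lines. We always take $K_0\ge1$.

It suffices to prove the upper bounds for $0<\epsilon\le n^{-1/2}$, on an event that does not depend on $\epsilon$. Indeed, suppose that a minimizer exists for $\epsilon=0$. By strict convexity, on any small sphere around it the objective function exceeds its minimum by a positive margin. For small $\epsilon>0$ the values on the sphere still exceed the value at the center, so the minimizer of \eqref{eq:est} lies inside. The minimizers therefore converge as $\epsilon\downarrow0$, and the bounds pass to the limit.

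\subsection{Proof of Theorem~\ref{thm:main}}
We compare $\hat\Omega$ with the matrix $\Omega_0$ that maximizes the likelihood among those having the true value of the characteristic. This matrix can be arbitrarily far from $\Omega_*$. The main step, Lemma~\ref{lem:local}, shows that its inverse is nevertheless close to $\Sigma_*$ on low-dimensional subspaces. We first record three general lemmas.

\begin{lemma}\label{lem:conc}
Let $M$ be $k$-concentrated and let $1\le x\le n$. For a fixed matrix $Y$, with probability at least $1-e^{-x}$,
$$|\langle M,Y\rangle|\le ek\|Y\|_*(x/n)^{1/2}.$$
For fixed subspaces $E,E'$ of dimension at most $m$, where $x+5m\le n$, with probability at least $1-e^{-x}$,
$$\|P_EMP_{E'}\|\le2ek\{(x+5m)/n\}^{1/2}.$$
\end{lemma}

\begin{proof}
For the first bound, apply Minkowski's inequality to the singular value decomposition of $Y$, and then Markov's inequality to the $x$th moment. For the second, take $1/4$-nets of the two unit spheres, each with at most $9^m$ points. The norm is at most twice the maximum of $|u^\T Mv|$ over the nets \citep[Chapter~4]{v}. Apply the first bound with $x+5m$ in place of $x$, and use $9^{2m}\le e^{5m}$.
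\end{proof}

The next lemma is a form of the transfer principle of \citet{o}, which rests on Maurey's sampling argument.

\begin{lemma}\label{lem:transfer}
Let $q$ be a quadratic form, $\mathcal Z$ a finite set and $m\ge2$ an integer. Suppose that $q\le\kappa$ on $\mathcal Z$, and that $q\ge0$ on the span of any $m$ or fewer elements of $\mathcal Z$. If $y=\sum_{z\in\mathcal Z}w_zz$ and $w=\sum_z|w_z|$, then $q(y)\ge-\kappa w^2/(m-1)$.
\end{lemma}

\begin{proof}
Assume $w>0$. Let $\zeta_1,\dots,\zeta_m$ be independent, each equal to ${\rm sign}(w_z)z$ with probability $|w_z|/w$. Then $0\le\mathbb{E}q(\zeta_1+\dots+\zeta_m)\le m\kappa+m(m-1)q(y)/w^2$.
\end{proof}

The third lemma adapts the argument of \citet{rblz}, \citet{nrwy} and \citet{mr} to an arbitrary center $\Omega_0$.

\begin{lemma}\label{lem:basic}
Let $\bar S,\Omega_0\in\mathbb{S}^p_+$, $\Sigma_0=\Omega_0^{-1}$ and $t(\Delta)=\|\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}\|_F$. Suppose that a nonnegative function $N$ and nonnegative numbers $L,\xi$ satisfy, for all $\Delta\in\mathbb{S}^p$,
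\begin{align}
|\langle\Sigma_0-\bar S,\Delta\rangle|&\le\lambda|A\Delta B|_1/2,\label{eq:score}\\
N(\Delta)&\le L\{t(\Delta)+\lambda|A\Delta B|_1\},\label{eq:curv}\\
|[A\Delta B]_\G|_1&\le\xi N(\Delta)+|A\Delta B|_1/16.\label{eq:compat}
\end{align}
Let $\Phi_0=|[A\Omega_0B-C]_{\G^c}|_1$. If $L\lambda\xi\le1/16$ and $\lambda\Phi_0\le1/32$, then $\Delta=\hat\Omega-\Omega_0$ satisfies
$$N(\Delta)^2+\lambda|A\Delta B|_1\le K_L(\lambda^2\xi^2+\lambda\Phi_0),$$
where $K_L$ depends only on $L$.
\end{lemma}

\begin{proof}
Put $t=t(\Delta)$, $y=\lambda|A\Delta B|_1$ and $x=4L\lambda\xi\le1/4$. Let $\mu_i>-1$ be the eigenvalues of $\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$. Comparing the objective function at $\hat\Omega$ and $\Omega_0$, and applying the triangle inequality on $\G$ and on $\G^c$, gives
$$
\sum_i\{\mu_i-\log(1+\mu_i)\}+y\le\langle\Sigma_0-\bar S,\Delta\rangle+2\lambda|[A\Delta B]_\G|_1+2\lambda\Phi_0 .
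$$
Since $\mu-\log(1+\mu)\ge\mu^2/\{2(1+|\mu|)\}$, the sum is at least $t^2/\{2(1+t)\}$. By \eqref{eq:score}--\eqref{eq:compat},
$$
\frac{t^2}{1+t}+y\le x(t+y)+\frac y4+4\lambda\Phi_0,\qquad\text{so}\qquad \frac{t^2}{1+t}+\frac y2\le xt+4\lambda\Phi_0 .
$$
If $t\ge1$, this gives $t/2\le t/4+1/8$, which is false. Hence $t<1$. Using $xt\le t^2/4+x^2$, we obtain $t^2/4+y/2\le x^2+4\lambda\Phi_0\le3/16$. In particular $y<1$, so $N(\Delta)^2\le2L^2(t^2+y)$. The result follows.
\end{proof}

We now standardize the problem. Let
$$
\N=\{M\in\mathbb{S}^p:AMB=0\},\qquad N(\Delta)=\min_{M\in\N}\|\Delta-M\|_F .
$$
Then $\|A^+A\Delta BB^+\|_F\le N(\Delta)$ and $|[A\Delta B]_\G|_1\le\xi N(\Delta)$. So it suffices to prove (i) with $N(\hat\Omega-\Omega_*)$ on its left side.

The substitution $\Omega=\Omega_*^{1/2}\Omega'\Omega_*^{1/2}$ replaces $A$, $B$, $\bar S$ and $\Omega_*$ by $A\Omega_*^{1/2}$, $\Omega_*^{1/2}B$, $\Omega_*^{1/2}\bar S\Omega_*^{1/2}$ and $I_p$. It preserves the characteristic, the ranks, $\delta$ and $\Phi$, and changes $N$ and $\xi$ by factors of at most $k_1$. Assumption~\ref{A2} continues to hold with $\gamma=k_2/k_1$ in place of $k_2$.

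For the rest of this subsection we may thus assume that $\Omega_*=I$, and that $\bar S-I$ is the sum of a $k_1k_3$-concentrated matrix free of $\epsilon$ and a matrix of norm at most $k_1n^{-1/2}$. Lemma~\ref{lem:conc} then applies to $\bar S-I$ with a larger constant, simultaneously in $\epsilon$. Put $P=P_U$ and $Q=P_V$, so that $\N=\{M\in\mathbb{S}^p:PMQ=0\}$. Let $\Pi$ be the orthogonal projection of $\mathbb{S}^p$ onto $\N$.

\begin{lemma}\label{lem:geom}
(a) There is a linear map $\mathcal T:\mathbb{R}^{p\times p}\to\mathbb{S}^p$ such that $\Delta-\mathcal T(P\Delta Q)\in\N$ for all $\Delta\in\mathbb{S}^p$, $\|\mathcal T(Y)\|_F\le K\|Y\|_F$ for all $Y$, and $\mathcal T(uv^\T)$ has rank at most four for all $u,v$.

(b) For all $M\in\mathbb{S}^p$, $\|\Pi M\|\le K\|M\|$ and $\|\Pi M\|_*\le K\|M\|_*$.
\end{lemma}

\begin{proof}
Let $U'$ and $V'$ be the orthogonal complements of $U\cap V$ in $U$ and in $V$. Then
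$$\mathbb{R}^p=(U\cap V)\oplus U'\oplus V'\oplus(U+V)^\perp .$$
Let $J_0,J_1,J_2$ be the projections onto the first three summands determined by this direct sum. The matrices $J_0$, $J_1+J_2$ and $J=J_0+J_1+J_2$ are orthogonal projections. For any $x$,
$$\|x\|\ge\|J_1x+J_2x\|\ge\dist(J_1x,V)\ge\gamma\|J_1x\|,$$
so $\|J_1\|\le1/\gamma$ and $\|J_2\|\le2/\gamma$. Define
$$
\mathcal T(Y)=\sym(J_0YJ_0+2J_0YJ_2+2J_1^\T YJ_0+2J_1^\T YJ_2).
$$
The norm bound in (a) follows. The column space of $\mathcal T(uv^\T)$ lies in the span of $J_0u$, $J_1^\T u$, $J_0v$ and $J_2^\T v$. Expanding $J\Delta J$ gives
\begin{equation}\label{eq:split}
\Delta-\mathcal T(P\Delta Q)=(\Delta-J\Delta J)+J_1^\T\Delta J_1+J_2^\T\Delta J_2 .
\end{equation}
Each term on the right is in $\N$, because $PJ=P$, $JQ=Q$ and $J_1Q=J_2P=0$. This proves (a).

For (b), define the orthogonal projections $P_1=J-Q$ and $P_2=J-P$. Let $\N_0=\{M\in\mathbb{S}^p:JMJ=0\}$ and $\N_i=\{M\in\mathbb{S}^p:M=P_iMP_i\}$ for $i=1,2$. These are subspaces of $\N$, and $\N_0$ is orthogonal to the other two. Since $J_iP_i=J_i$, applying \eqref{eq:split} to $\Delta\in\N$ shows that $\N=\N_0+\N_1+\N_2$. Thus $\Pi M=M-JMJ+M_1+M_2$, where the $M_i\in\N_i$ satisfy the normal equations
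$$
M_1+P_1M_2P_1=P_1MP_1,\qquad M_2+P_2M_1P_2=P_2MP_2 .
$$
We have $P_1J_1=P_1$ and $P_2J_1=0$. Hence $x=P_1x$ implies $x=J_1^\T(x-P_2x)$, and so $\|x-P_2x\|\ge\gamma\|x\|$. It follows that $\|P_1P_2\|^2\le1-\gamma^2$. The normal equations now give $\|M_1\|\le\|M\|+(1-\gamma^2)\|M_2\|$, and the same inequality with the indices exchanged. Therefore $\|M_1\|+\|M_2\|\le2\gamma^{-2}\|M\|$, which proves the spectral norm bound. The nuclear norm bound follows by duality, because $\Pi$ is self-adjoint.
\end{proof}

For $R\in\mathbb{S}^p_+$, the function $\tr(R\Omega)-\log\det(\Omega)$ has a unique minimizer over $(I+\N)\cap\mathbb{S}^p_+$. Let $\Psi(R)$ be its inverse. By the first-order conditions, $\Psi(R)$ is the unique positive definite matrix satisfying
\begin{equation}\label{eq:psi}
\Psi(R)^{-1}-I\in\N,\qquad\Psi(R)-R\in\N^\perp .
\end{equation}

\begin{lemma}\label{lem:expand}
There is a constant $\eta_0>0$ such that, if $\|R-I\|\le\eta\le\eta_0$, then $\Psi(R)=(I-M)^{-1}$ for some $M\in\N$ with $\|M\|\le\min(K\eta,1/2)$ and $\|M-\Pi(R-I)\|\le K\eta^2$.
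\end{lemma}

\begin{proof}
Let $\kappa\ge1$ be the constant in Lemma~\ref{lem:geom}(b), and let $\eta_0=1/(8\kappa^2)$. On the ball $\{M\in\N:\|M\|\le2\kappa\eta\}$, consider the map
$$M\mapsto\Pi(R-I)-\Pi\{M^2(I-M)^{-1}\}.$$
The first term has norm at most $\kappa\eta$, and the second has norm at most $8\kappa^3\eta^2\le\kappa\eta$. By Brouwer's theorem the map has a fixed point $M$ in the ball. Then $(I-M)^{-1}=I+M+M^2(I-M)^{-1}$ satisfies \eqref{eq:psi}.
\end{proof}

Set $\Sigma_0=\Psi(\bar S)$ and $\Omega_0=\Sigma_0^{-1}$, so that $A\Omega_0B=A\Omega_*B$. Define $R_U=(P\Omega_0P)^+$ and $R_V=(Q\Omega_0Q)^+$. The identity
\begin{equation}\label{eq:var}
x^\T R_Ux=\sup_{w\in U,\,w\ne0}\frac{(x^\T w)^2}{w^\T\Omega_0w}
\end{equation}
shows that $R_U\preceq\Sigma_0$ in the positive semidefinite order. Likewise $R_V\preceq\Sigma_0$.

Lemma~\ref{lem:expand} does not apply to $\bar S$ when $p$ is large. The next lemma avoids this by showing that $\Psi$ commutes with marginalization to certain small subspaces. The property is analogous to collapsibility in graphical models \citep{ae,f}.

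\begin{lemma}\label{lem:local}
Let $W$ be a subspace of dimension at most $m$. There is a subspace $E\supseteq W$, determined by $W$, $U$ and $V$, such that $\dim E\le2\delta+3m$ and the following holds. If $\|P_E(\bar S-I)P_E\|\le\eta\le\eta_0$, then

(a) $\|P_E\{\Sigma_0-I-\Pi(\bar S-I)\}P_E\|\le K\eta^2$;

(b) $\|u\|^2/2\le u^\T R_Uu\le2\|u\|^2$ for all $u\in U\cap E$, and the same bounds hold for $R_V$ on $V\cap E$.
\end{lemma}

\begin{proof}
The subspaces $U\cap V$, $U\cap V^\perp$ and $U^\perp\cap V$ are mutually orthogonal. The first has dimension at least $\rank(A)+\rank(B)-p$. The other two have dimensions $\rank(A)-\rank(AB)$ and $\rank(B)-\rank(AB)$. Their dimensions therefore sum to at least $p-2\delta$. Let $H_0,H_1,H_2$ be their respective intersections with $W^\perp$, and put
$$H=H_0\oplus H_1\oplus H_2,\qquad E=H^\perp .$$
Then $W\subseteq E$ and $\dim E\le2\delta+3m$.

Each $H_i$ consists of common eigenvectors of $P$ and $Q$, so $P_E$ commutes with $P$ and $Q$. The self-adjoint map $M\mapsto P_EMP_E$ thus preserves $\N$. Consequently it preserves $\N^\perp$ and commutes with $\Pi$. Writing $M^E=P_EMP_E+P_H$, we claim that
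\begin{equation}\label{eq:collapse}
\Sigma_0^E=\Psi(\bar S^E).
\end{equation}
The second condition in \eqref{eq:psi} holds because $\Sigma_0^E-\bar S^E=P_E(\Sigma_0-\bar S)P_E\in\N^\perp$. For the first, put $Z=(P_H\Omega_0P_H)^+$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
(\Sigma_0^E)^{-1}=P_E(\Omega_0-\Omega_0Z\Omega_0)P_E+P_H .
\end{equation}
The condition $\Omega_0-I\in\N$ says that
\begin{equation}\label{eq:uv}
u^\T\Omega_0v=u^\T v\qquad(u\in U,\ v\in V).
\end{equation}
Of any two of $H_0,H_1,H_2$, one lies in $U$ and the other in $V$. By \eqref{eq:uv}, $P_H\Omega_0P_H$ is block diagonal with respect to these three spaces, and hence so is $Z$.

If $u\in U\cap E$, then \eqref{eq:uv} shows that $\Omega_0u$ is orthogonal to $H_0\oplus H_2\subseteq V$. Therefore
\begin{equation}\label{eq:H1}
Z\Omega_0u\in H_1\subseteq U\qquad(u\in U\cap E).
\end{equation}
For $v\in V\cap E$, a further use of \eqref{eq:uv} gives $v^\T\Omega_0Z\Omega_0u=v^\T Z\Omega_0u=0$. Now let $u\in U$ and $v\in V$ be arbitrary. Since $P_Eu\in U\cap E$ and $P_Ev\in V\cap E$, \eqref{eq:schur} yields
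$$u^\T(\Sigma_0^E)^{-1}v=u^\T P_Ev+u^\T P_Hv=u^\T v.$$
This is the first condition in \eqref{eq:psi}, and proves \eqref{eq:collapse}.

Since $\|\bar S^E-I\|\le\eta$, Lemma~\ref{lem:expand} gives $\Sigma_0^E=(I-M)^{-1}$ with $\|M\|\le1/2$, and also $\|\Sigma_0^E-I-\Pi(\bar S^E-I)\|\le K\eta^2$. The latter is (a), because $\Pi(\bar S^E-I)=P_E\{\Pi(\bar S-I)\}P_E$.

For (b), let $u\in U\cap E$. The upper bound follows from $u^\T R_Uu\le u^\T\Sigma_0u=u^\T(I-M)^{-1}u$. For the lower bound, take $w=u-Z\Omega_0u$ in \eqref{eq:var}. By \eqref{eq:H1}, $w\in U$ and $u^\T w=\|u\|^2$. By $Z\Omega_0Z=Z$ and \eqref{eq:schur}, $w^\T\Omega_0w=u^\T(I-M)u\le2\|u\|^2$. The argument for $V$ is the same, with $H_2$ in place of $H_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses give $\ell\geq1$, $\ell/n\le c^2$ and $\delta/n\le c$. We verify the conditions of Lemma~\ref{lem:basic}.

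\emph{Step 1: a finite set of directions.} Let $r_A=\rank(A)$. The columns of $A^+/\|A^+\|$ lie in $U$ and have norm at most one, and their squared norms sum to at most $r_A$. So at most $r_A^2$ of them have norm greater than $r_A^{-1/2}$. Let $\mathcal U$ consist of these columns, normalized, together with an orthonormal basis of $U$. Every column of $A^+/\|A^+\|$ is then a combination of elements of $\mathcal U$ whose absolute coefficients sum to at most one. Construct $\mathcal V\subset V$ from the rows of $B^+$ in the same way.

The set $\mathcal Z=\{uv^\T:u\in\mathcal U,v\in\mathcal V\}$ has at most $e^{4\ell}$ elements. For every $\Delta$ we can write
\begin{equation}\label{eq:atoms}
P\Delta Q=A^+(A\Delta B)B^+=\sum_{z\in\mathcal Z}w_zz,\qquad\sum_z|w_z|\le\gamma^{-2}|A\Delta B|_1 .
\end{equation}

\emph{Step 2: the gradient.} For $z\in\mathcal Z$ let $Y=\mathcal T(z)$, and let $E$ be the subspace that Lemma~\ref{lem:local} assigns to the column space of $Y$. By Lemma~\ref{lem:geom}, $\dim E\le2\delta+12$ and $\|Y\|_*+\|Y-\Pi Y\|_*\le K$. Apply Lemma~\ref{lem:conc} with $x=7\ell$. With probability at least $1-2e^{-3\ell}$, for all $z\in\mathcal Z$,
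$$
\|P_E(\bar S-I)P_E\|\le K\{(\delta+\ell)/n\}^{1/2},\qquad|\langle\bar S-I,Y-\Pi Y\rangle|\le K(\ell/n)^{1/2}.
$$
The first bound is at most $\eta_0$ if $c$ is small. We have $Y=P_EYP_E$ and
$$
\langle\Sigma_0-\bar S,Y\rangle=\langle\Sigma_0-I-\Pi(\bar S-I),Y\rangle-\langle\bar S-I,Y-\Pi Y\rangle .
$$
Hence Lemma~\ref{lem:local}(a) gives $|\langle\Sigma_0-\bar S,Y\rangle|\le K\{(\ell/n)^{1/2}+\delta/n\}$. Since $\Sigma_0-\bar S\in\N^\perp$, Lemma~\ref{lem:geom}(a) and \eqref{eq:atoms} show that, for $K_0$ large enough and all $\Delta\in\mathbb{S}^p$,
\begin{equation}\label{eq:score4}
|\langle\Sigma_0-\bar S,\Delta\rangle|=\Big|\sum_zw_z\langle\Sigma_0-\bar S,\mathcal T(z)\rangle\Big|\le\lambda|A\Delta B|_1/4 .
\end{equation}

\emph{Step 3: the curvature.} Let $m=\lfloor c_1n/\ell\rfloor$ for a small constant $c_1$. To each $m$-tuple $(u_iv_i^\T)_{i\le m}$ from $\mathcal Z$, assign the subspace $E$ of Lemma~\ref{lem:local}, with $W$ spanned by all the $u_i$ and $v_i$. There are at most $e^{4m\ell}$ tuples, and $\dim E\le2\delta+6m$. Apply Lemma~\ref{lem:conc} with $x=7m\ell$. With probability at least $1-e^{-3\ell}$, all these subspaces satisfy
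$$\|P_E(\bar S-I)P_E\|\le K\{(\delta+m\ell)/n\}^{1/2}\le K(c+c_1)^{1/2}.$$
Choose $c_1$, and then $c$, so small that Lemma~\ref{lem:conc} applies, the right side is at most $\eta_0$, and $m\ge2$.

Define $q(Y)=\|R_U^{1/2}YR_V^{1/2}\|_F^2-\|Y\|_F^2/4$. A matrix $Y$ in the span of a tuple has columns in $U\cap E$ and rows in $V\cap E$. Two applications of Lemma~\ref{lem:local}(b) give
$$\|R_U^{1/2}YR_V^{1/2}\|_F^2\ge\|YR_V^{1/2}\|_F^2/2\ge\|Y\|_F^2/4,$$
so $q(Y)\ge0$. The same lemma gives $q\le4$ on $\mathcal Z$. By $R_U,R_V\preceq\Sigma_0$, Lemma~\ref{lem:transfer} and \eqref{eq:atoms},
$$
t(\Delta)^2=\tr(\Sigma_0\Delta\Sigma_0\Delta)\ge\|R_U^{1/2}P\Delta QR_V^{1/2}\|_F^2\ge\frac14\|P\Delta Q\|_F^2-\frac{K|A\Delta B|_1^2}{m-1}.
$$
Here $1/(m-1)\le K\ell/n\le K\lambda^2$. Also $N(\Delta)\le\|\mathcal T(P\Delta Q)\|_F\le K\|P\Delta Q\|_F$. Thus \eqref{eq:curv} holds with a constant $L$.

\emph{Step 4: conclusion.} The events above hold together with probability at least $1-3e^{-3\ell}\ge1-e^{-\ell}$. Condition \eqref{eq:compat} follows from $|[A\Delta B]_\G|_1\le\xi N(\Delta)$. Since $\Omega_0-\Omega_*\in\N$, we have $\Phi_0=\Phi$, $N(\hat\Omega-\Omega_0)=N(\hat\Omega-\Omega_*)$ and $A(\hat\Omega-\Omega_0)B=A(\hat\Omega-\Omega_*)B$. For small $c$, Lemma~\ref{lem:basic} gives (i) and (ii).
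\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plug}]
Keep the same $\Omega_0$ and $N$. By \eqref{eq:pi}, $|A\Delta B|_1\le(17/16)|\hat A\Delta\hat B|_1$. Hence \eqref{eq:score4} and Step~3 give \eqref{eq:score} and \eqref{eq:curv} for $\hat A,\hat B$. Moreover,
$$|[\hat A\Delta\hat B]_\G|_1\le\xi N(\Delta)+\pi|A\Delta B|_1\le\xi N(\Delta)+|\hat A\Delta\hat B|_1/16 .$$
Finally, $|\hat A\Omega_0\hat B-A\Omega_*B|_1\le\pi|A\Omega_*B|_1$, so $\Phi_0\le\Phi+\pi|A\Omega_*B|_1$. Apply Lemma~\ref{lem:basic} and the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We find a direction in which the gradient at $\Omega_0$ is biased and the penalty has no effect. Since $p\le2\delta=o(n)$, $S$ is almost surely nonsingular for large $n$. We keep the notation of the previous subsection, with $\Sigma_0=\Psi(S)$, and partition matrices into blocks of sizes $k,k,d$. For $M\in\mathbb{S}^p$,
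$$AMB=D\{2M_{11}-M_{22}+2^{1/2}(M_{21}-M_{12})\}.$$
Thus $M\in\N$ if and only if $M_{22}=2M_{11}$ and $M_{12}$ is symmetric. Let
$$G=\diag(2I_{k/2},-I_{k/2}),\qquad Y=\diag(2G,-G,0_{d\times d}).$$
Then $Y\in\N^\perp$, $\|Y\|_F=\xi$, $AYB=5DG$, $\tr(DG)=0$ and $\tr(G)=k/2$.

\begin{lemma}\label{lem:bias}
With probability tending to one, $\|\Sigma_0\|\le2$ and $\langle Y,\Sigma_0-S\rangle\ge k\delta/(25n)$.
\end{lemma}

\begin{proof}
Let $\Gamma=S-I$ and $\Lambda=\Pi\Gamma$. By Lemma~\ref{lem:conc}, $\|\Gamma\|^2\le K\delta/n$ with probability tending to one. On this event, for large $n$, Lemma~\ref{lem:expand} gives $\|\Sigma_0\|\le2$ and $\|\Sigma_0-I-M-\Lambda^2\|\le K(\delta/n)^{3/2}$ for some $M\in\N$. We have $\langle Y,M\rangle=0$ and $\|Y\|_*\le5k$. Also $\langle Y,\Gamma\rangle$ has mean zero and variance $25k/n=o(k^2\delta^2/n^2)$. Hence
\begin{equation}\label{eq:second}
\langle Y,\Sigma_0-S\rangle=\langle Y,\Lambda^2\rangle+o_P(k\delta/n).
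\end{equation}
The description of $\N$ gives
$$\Lambda_{11}=(\Gamma_{11}+2\Gamma_{22})/5,\quad\Lambda_{22}=2\Lambda_{11},\quad\Lambda_{12}=\sym(\Gamma_{12}),\quad\Lambda_{j3}=\Gamma_{j3}\ \ (j=1,2,3).$$
Therefore $\langle Y,\Lambda^2\rangle=\sum_{i=1}^kG_{ii}q_i$, where
$$
q_i=\|e_i^\T\Lambda_{12}\|^2-2\|e_i^\T\Lambda_{11}\|^2+2\|e_i^\T\Gamma_{13}\|^2-\|e_i^\T\Gamma_{23}\|^2 .
$$
The entries of $\Gamma$ on and above the diagonal are uncorrelated, with variance $2/n$ on the diagonal and $1/n$ off it. It follows that, for every $i$,
$$
\mathbb{E}q_i=\frac{k+1}{2n}-\frac{2(k+1)}{5n}+\frac dn\ge\frac{\delta}{10n}.
$$
Each row appearing in $q_i$ is the average $\bar\zeta$ of $n$ independent copies of a centered vector $\zeta$. This vector has at most $\delta$ coordinates, which are uncorrelated and have bounded fourth moments. So
$$
{\rm var}(\|\bar\zeta\|^2)=n^{-3}{\rm var}(\|\zeta\|^2)+2(n-1)n^{-3}\|{\rm cov}(\zeta)\|_F^2\le K(\delta^2/n^3+\delta/n^2)\le K\delta/n^2 .
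$$
As $\mathbb{E}q_i$ does not depend on $i$ and $\tr(G)=k/2$, the mean of $\langle Y,\Lambda^2\rangle$ is at least $k\delta/(20n)$. Its standard deviation is at most $Kk\delta^{1/2}/n=o(k\delta/n)$. Chebyshev's inequality and \eqref{eq:second} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work on the event in Lemma~\ref{lem:bias}, and let $\lambda\ge0$ be arbitrary. Put $h=\|P(\hat\Omega-I)Q\|_F$ and $\hat\Sigma=\hat\Omega^{-1}$. We may assume that $h<1/6$. Since $\|A\|\|B\|=6$, the diagonal entries of $A\hat\Omega B$ are then positive. The optimality condition is
$$\hat\Sigma=S+\lambda\sym(A^\T ZB^\T),$$
where $Z$ is a subgradient of $|\cdot|_1$ at $A\hat\Omega B$, so that $Z_{ii}=1$ for all $i$. Hence
$$\langle Y,\hat\Sigma-S\rangle=\lambda\langle AYB,Z\rangle=5\lambda\tr(DG)=0 .$$
By Lemma~\ref{lem:bias} and the Cauchy--Schwarz inequality,
$$\|\Sigma_0-\hat\Sigma\|_F\ge k\delta/(25n\xi)=2\xi\delta/(625n).$$

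Let $\nu_i>-1$ be the eigenvalues of $\Omega_0^{1/2}(\hat\Sigma-\Sigma_0)\Omega_0^{1/2}$, and let $\tau=(\sum_i\nu_i^2)^{1/2}$. Then $\|\Sigma_0-\hat\Sigma\|_F\le2\tau$, so $\tau\ge\xi\delta/(625n)$. Because $\Sigma_0-\hat\Sigma\in\N^\perp$ and $\Omega_0-I\in\N$, Lemma~\ref{lem:geom}(a) gives
$$
\frac{\tau^2}{1+\tau}\le\sum_i\frac{\nu_i^2}{1+\nu_i}=\langle\hat\Omega-\Omega_0,\Sigma_0-\hat\Sigma\rangle=\langle\mathcal T\{P(\hat\Omega-I)Q\},\Sigma_0-\hat\Sigma\rangle\le Kh\tau .
$$
Thus $h\ge\min(1,\tau)/(2K)$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}
We return to the original coordinates and apply Lemma~\ref{lem:basic} with $\hat B$ in place of $B$. We cannot require $\Omega_0\hat B=\Omega_*B$, because $\hat B^\T\Omega_*B$ need not be symmetric. Instead we construct an $\Omega_0$ for which $\Omega_0\hat B$ has the same column space as $\Omega_*B$.

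Choose $T\in\mathbb{R}^{p\times r}$ with that column space and with $T^\T\Sigma_*T=I_r$. Put $W=\Sigma_*T$ and $H=T^\T B$. Then
$$T^\T W=I_r,\qquad B=WH,\qquad\Omega_*B=TH,\qquad\max(\|T\|,\|W\|)\le k_1^{1/2},$$
and $T$ has $s$ nonzero rows. Since $H^\T H=B^\T\Omega_*B$, the $r$ singular values of $H$ lie between positive constants. Let $\mathcal E=\hat B-B$, $\Gamma=\bar S-\Sigma_*$, and
$$Y_0=2(I-WT^\T)\mathcal EH^+-2\Gamma T+WT^\T\Gamma T .$$
Write $\omega=(\ell/n)^{1/2}$ and $\eta=\{(r+\ell)/n\}^{1/2}$. Because $\bar g\ge r^2$, we have $r\omega\le c^{1/2}$, and so $\eta^2\le2r\omega^2\le2c^{1/2}\omega\le2c$.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Step 1: the event.} By Assumption~\ref{A4}, the rows of $\mathcal E$ lie in the row space of $B$, which has dimension $r$. Each entry of $Y_0(H^+)^\T$ is a sum of three bilinear forms in $\mathcal E$ or $\Gamma$, with fixed vectors of bounded norm. Apply Lemma~\ref{lem:conc} with $x=4\ell$, and take a union bound over $2+2p+4pb\le e^{2\ell}$ events. With probability at least $1-e^{-2\ell}$, for all $i,j$ and all $0<\epsilon\le n^{-1/2}$,
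\begin{gather}
\|T^\T\mathcal E\|+\|T^\T\Gamma T\|+\|e_i^\T\mathcal E\|+\|e_i^\T\Gamma T\|\le K\eta,\label{eq:E1}\\
\|Y_0(H^+)^\T\|_\infty\le K\omega,\qquad|e_i^\T TT^\T\mathcal Ee_j|\le K\omega\|e_i^\T T\|.\label{eq:E2}
\end{gather}
Let $m=\lfloor c_1n/\ell\rfloor$, and consider the subspaces $E$ spanned by the columns of $T$ and at most $m$ coordinate vectors. There are at most $e^{m\ell}$ of them. Choose $c_1$, and then $c$, sufficiently small. Then $m\geq2$, and Lemma~\ref{lem:conc} with $x=3m\ell$ shows that, with probability at least $1-e^{-2\ell}$, all of them satisfy
\begin{equation}\label{eq:E3}
\|P_E\Gamma P_E\|\le1/(2k_1).
\end{equation}
We work on the intersection of these events, which has probability at least $1-e^{-\ell}$.

\emph{Step 2: the center.} Let $\hat H=T^\T\hat B=H+T^\T\mathcal E$. For small $c$, \eqref{eq:E1} implies that $\hat H$ has rank $r$, that $\|\hat H\|+\|\hat H^+\|\le K$, and that $\|\hat H^+-H^+\|\le K\eta$. The row space of $\hat H$ is therefore that of $B$. So $\hat W=\hat B\hat H^+$ satisfies
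$$\hat B=\hat W\hat H,\qquad T^\T\hat W=I_r,\qquad\hat W-W=(I-WT^\T)\mathcal E\hat H^+ .$$
By \eqref{eq:E1}, every row of $(I-WT^\T)\mathcal E$, of $\hat W-W$ and of $Y_0$ has norm at most $K\eta$. Define
\begin{equation}\label{eq:center}
\Sigma_0=(I-\hat WT^\T)\bar S(I-T\hat W^\T)+\hat W\hat W^\T .
\end{equation}
This matrix is positive definite because $\bar S$ is, and $\Sigma_0T=\hat W$. Its inverse $\Omega_0$ thus satisfies $\Omega_0\hat B=T\hat H=\Omega_*B+TT^\T\mathcal E$. By \eqref{eq:E2} and $\|T\|_F^2\le k_1r$,
\begin{equation}\label{eq:shift}
|\Omega_0\hat B-\Omega_*B|_1\le K\omega b(rs)^{1/2}\le K\lambda\bar g,\qquad\|\Omega_0\hat B-\Omega_*B\|_F^2\le K\omega^2br\le K\lambda^2\bar g .
\end{equation}

\emph{Step 3: the gradient.} Expanding \eqref{eq:center} gives $\Sigma_0-\bar S=\sym(Y\hat W^\T)$, where
$$Y=-2\bar ST+\hat W(T^\T\bar ST+I_r)=2(\hat W-W)-2\Gamma T+\hat WT^\T\Gamma T .$$
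Hence $\langle\Sigma_0-\bar S,\Delta\rangle=\langle Y(\hat H^+)^\T,\Delta\hat B\rangle$ for all $\Delta\in\mathbb{S}^p$. Every row of
$$Y-Y_0=2(I-WT^\T)\mathcal E(\hat H^+-H^+)+(\hat W-W)T^\T\Gamma T$$
has norm at most $K\eta^2$, as does every row of $Y_0(\hat H^+-H^+)^\T$. Together with \eqref{eq:E2}, this gives $\|Y(\hat H^+)^\T\|_\infty\le K(\omega+\eta^2)\le K\omega$. So \eqref{eq:score} holds for $K_0$ large enough.

\emph{Step 4: the curvature.} Let $x$ have at most $m$ nonzero entries, and put $z=x-T\hat W^\T x$. Then $z$ lies in one of the subspaces in \eqref{eq:E3}, so
$$
x^\T\Sigma_0x=z^\T\bar Sz+\|\hat W^\T x\|^2\ge\frac{\|z\|^2}{2k_1}+\frac{\|x-z\|^2}{k_1}\ge\frac{\|x\|^2}{4k_1}.
$$
The same identity and \eqref{eq:E3} give $e_i^\T\Sigma_0e_i\le K$, because the rows of $\hat W$ have bounded norm. Apply Lemma~\ref{lem:transfer} to each column of $\Delta\hat B$, with $q(x)=x^\T\Sigma_0x-\|x\|^2/(4k_1)$ and $\mathcal Z=\{e_1,\dots,e_p\}$. Since $\Sigma_0\succeq\hat W\hat W^\T$, we obtain
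$$
\|\hat H\|^2t(\Delta)^2\ge\|\hat H\|^2\|\Sigma_0^{1/2}\Delta\hat W\|_F^2\ge\|\Sigma_0^{1/2}\Delta\hat B\|_F^2\ge\frac{\|\Delta\hat B\|_F^2}{4k_1}-\frac{K|\Delta\hat B|_1^2}{m-1}.
$$
As $1/(m-1)\le K\lambda^2$, condition \eqref{eq:curv} holds with $N(\Delta)=\|\Delta\hat B\|_F$ and a constant $L$.

\emph{Step 5: conclusion.} Let $\G$ be the support of $\Omega_*B-C$. Then \eqref{eq:compat} holds with $\xi=g^{1/2}$, and \eqref{eq:shift} gives $\Phi_0\le K\lambda\bar g$. For small $c$, Lemma~\ref{lem:basic} yields
$$\|(\tilde\Omega-\Omega_0)\hat B\|_F^2+\lambda|(\tilde\Omega-\Omega_0)\hat B|_1\le K\lambda^2\bar g .$$
Combining this with \eqref{eq:shift} proves (i) and (ii).
\end{proof}

\section{Additional information on Assumption~\ref{A3}}\label{sec:tails}
A tail condition on the individual coordinates cannot replace Assumption~\ref{A3}. Let $p$ tend to infinity through powers of two, let $n=p^3$, and let $\mathcal H$ be a $p\times p$ Hadamard matrix. Let each $X_i$ be an independent, uniformly chosen row of $\mathcal H$ multiplied by a random sign, and let $S=n^{-1}\sum_iX_iX_i^\T$. The coordinates of $X_i$ are $\pm1$, and $\Omega_*=I_p$. Take $A=B^\T=p^{-1/2}\mathcal H$, $C=0$ and $\epsilon=0$. With $\G$ equal to the diagonal, $\xi=p^{1/2}$.

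Here $ASA^\T$ is diagonal with entries $1+x_j$, where $x_j=pn_j/n-1$ and $n_j$ is the number of times row $j$ was chosen. By the optimality conditions, $A\hat\Omega A^\T$ is diagonal with entries $(1+x_j+\lambda)^{-1}$. We have $\sum_jx_j=0$. Moreover, $(n/p)\sum_jx_j^2$ is Pearson's statistic, which has mean $p-1$ and variance at most $2p$. In particular $\max_j|x_j|=o_P(1)$. For any $\lambda\to0$ it follows that
$$
\|\hat\Omega-\Omega_*\|_F^2=\{1+o_P(1)\}\sum_j(x_j+\lambda)^2\ge\{1+o_P(1)\}\,p^2/n .
$$
This is of larger order than $\xi^2\log p/n$.

\end{document}
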